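\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,hyperref}

\newcommand{\bA}{\mathfrak{A}}
\newcommand{\bB}{\mathfrak{B}}
\newcommand{\bC}{\mathfrak{C}}
\newcommand{\bF}{\mathfrak{F}}
\newcommand{\bU}{\mathfrak{U}}
\newcommand{\bW}{\mathfrak{W}}
\newcommand{\bX}{\mathfrak{X}}
\newcommand{\bZ}{\mathfrak{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sem}[1]{\llbracket #1 \rrbracket}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ar}{ar}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Csp}{CSP}

\title{GMSNP versus ASNP: the arity of a forbidden pattern problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
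The \emph{arity} of a constraint satisfaction problem (CSP) is the least $k$ such that the problem has a template which is a first-order reduct of a finitely bounded homogeneous structure with at most $k$-ary relations. \emph{Amalgamation SNP (ASNP)} describes the CSPs of arity at most two. We ask which CSPs in guarded monotone SNP (GMSNP) belong to it. Contrary to a claim in the paper that introduced ASNP, a binary signature does not suffice. We show that a CSP in GMSNP has arity at most $k$ if and only if it has some template with $2^{o(n^{k+1})}$ orbits of $n$-tuples. If its arity is $m\geq 2$, then the least possible number of orbits is $2^{\Theta(n^m)}$, and the $m$-ary homogeneous structure can be chosen to be Ramsey. The arity can be computed from a connected GMSNP sentence, and deciding whether such a sentence is equivalent to an ASNP sentence is 2NEXPTIME-complete. The proof rests on a uniqueness theorem: once the set of colours has been minimised, the generic instance has only one colouring, up to local permutations of the colours.
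\end{abstract}

\section{Introduction}
The logic MMSNP of Feder and Vardi~\cite{FV} asks for vertex colourings that avoid finitely many coloured patterns. \emph{Guarded monotone SNP (GMSNP)}~\cite{OBDA} also allows colours on the tuples of the input relations. Bodirsky, Kn\"auer, and Starke~\cite{BKS} showed that every connected GMSNP sentence describes the CSP of a reduct of a finitely bounded homogeneous structure. They also introduced \emph{Amalgamation SNP (ASNP)}, a logic with decidable syntax that captures the CSPs of first-order reducts of \emph{binary} finitely bounded homogeneous structures.

Which GMSNP sentences are equivalent to ASNP sentences? The question seems not to have been asked, perhaps because~\cite[Theorem~5]{BKS} states that all connected sentences with binary existential relations are. That statement is incorrect: the relations added to obtain a homogeneous structure need not be binary. It already fails for the first-order sentence that forbids homomorphic images of the wheel with five spokes (Example~\ref{ex:wheel}). The rest of that theorem is not affected.

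In this paper we answer the question, together with its analogue for every arity. There is an obvious necessary condition: for $k\geq 2$, a homogeneous structure with finitely many $k$-ary relations has only $2^{O(n^k)}$ orbits of $n$-tuples. We prove that for CSPs in GMSNP there is no other obstacle. If such a CSP has any template with $2^{o(n^{k+1})}$ orbits of $n$-tuples, then it has one that is definable in a $k$-ary finitely bounded homogeneous structure (Theorem~\ref{thm:main}). Nothing else is assumed about the first template. This matters because homogeneous structures need not have precompact Ramsey expansions~\cite{NoRamsey}, so the usual technique of canonical functions cannot simply be applied to it. As an application we compute the least possible arity, and show that expressibility in ASNP is 2NEXPTIME-complete for connected GMSNP (Section~\ref{sect:decide}).

The closest earlier work concerns patterns \emph{without colours}. Hubi\v{c}ka and Ne\v{s}et\v{r}il~\cite{HN} homogenise such classes with relations whose arity is bounded by the size of the minimal separators of the patterns. Hartman, Hubi\v{c}ka, and Ne\v{s}et\v{r}il~\cite{HHN} show that for minimal families of patterns this size is the relational complexity of the canonical universal structure. Minimal separators also govern the exponents in~\cite{CMPP}, on hitting subgraphs in graphs of bounded treewidth. With colours, the separators of the obstructions no longer determine the arity (Example~\ref{ex:local}), and we know of no earlier characterisation even for MMSNP. Barsukov, Pinsker, and Rydval~\cite{BPR} proved that containment and first-order rewritability for GMSNP are in 2NEXPTIME. We use their setting of recolourings over a Ramsey class, and we minimise recolourings as Mottet and Pinsker~\cite{MP} do to construct cores (Section~\ref{sect:ramsey}).

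The new part of the proof is Section~\ref{sect:minimal}. A lower bound needs instances that force prescribed colours. Gadgets for this purpose are known for MMSNP~\cite{BMM} and for certain edge-colouring problems~\cite{BMP}. In GMSNP, however, colours can often be permuted independently around every vertex or tuple, and then no gadget forces them. We show that these local permutations are the only ambiguity (Theorem~\ref{thm:unique}), and that there are too few of them to change the exponent.

\section{Constraint Satisfaction Problems and Their Arity}
All signatures are finite and relational, and $[n]:=\{1,\dots,n\}$. We view a structure $\bA$ as a domain $A$ together with a set of atoms; the symbols $\subseteq$ and $\cup$ refer to both. The substructure induced on $V\subseteq A$ is denoted by $\bA|V$. The class of finite structures with a homomorphism to a non-empty countable structure $\bB$ is denoted by $\Csp(\bB)$, and $\bB$ is a \emph{template} for this class. For homogeneity, finite boundedness, and first-order reducts we follow~\cite{BKS}, and for Ramsey classes~\cite{HNRamsey}.

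\begin{definition}
The \emph{arity} $\ar(\cC)$ of a CSP $\cC$ is the least $k\geq 1$, if there is one, such that some template for $\cC$ is a first-order reduct of a finitely bounded homogeneous structure whose relations have arity at most $k$.
\end{definition}

By~\cite[Theorems~2 and~3]{BKS}, a class is in ASNP if and only if it is a CSP of arity at most two. We need nothing else about ASNP. The following notion is borrowed from communication complexity~\cite{KN}.

\begin{definition}
A \emph{fooling family of width $n$} for $\cC$ is a family of structures $\bA_i\in\cC$ such that $A_i\cap A_j=[n]$ and $\bA_i\cup\bA_j\notin\cC$ whenever $i\neq j$. Let $f_{\cC}(n)$ be the supremum of the sizes of such families.
\end{definition}

Adding isolated elements shows that $f_\cC$ is non-decreasing.

\begin{lemma}\label{lem:fool}
If $\cC=\Csp(\bB)$, then $\Aut(\bB)$ has at least $f_\cC(n)$ orbits of $n$-tuples.
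\end{lemma}
\begin{proof}
Choose homomorphisms $h_i\colon\bA_i\to\bB$. If $\alpha\in\Aut(\bB)$ and $\alpha h_i$ agrees with $h_j$ on $[n]$, then $\alpha h_i\cup h_j$ maps $\bA_i\cup\bA_j$ to $\bB$. Hence $i=j$. \qed
\end{proof}

\section{The Arity of Guarded Monotone SNP}
A \emph{GMSNP $\tau$-sentence} $\Phi$ existentially quantifies a set $\rho$ of relation symbols. Its first-order part is a universally quantified conjunction of equality-free clauses
$$\alpha_1\wedge\dots\wedge\alpha_s\Rightarrow\beta_1\vee\dots\vee\beta_t\qquad(s\geq 1,\ t\geq 0).$$
Here the $\alpha_i$ are $(\tau\cup\rho)$-atoms, the $\beta_j$ are $\rho$-atoms, and the variables of each $\beta_j$ occur together in some $\alpha_i$. The sentence is \emph{connected} if no body splits into two non-empty parts without a common variable. The class of its finite models is denoted by $\sem\Phi$.

Every CSP in GMSNP is defined by a connected sentence. Indeed, it is defined by a finite disjunction of connected sentences~\cite[Proposition~1]{BKS}. If each disjunct failed in some yes-instance, then all of them would fail in the disjoint union of these instances. Connected MMSNP sentences with a non-empty model are covered as well: their only unguarded clauses have the form $R_1(x)\vee\dots\vee R_t(x)$, and it suffices to impose these on elements that occur in a $\tau$-atom.

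Our main result is proved in Section~\ref{sect:proof}.

\begin{theorem}\label{thm:main}
Let $\Phi$ be a connected GMSNP sentence, let $\cC=\sem\Phi$, and let $k\geq 1$. The following are equivalent.
\begin{enumerate}
\item $\ar(\cC)\leq k$.
\item Some template for $\cC$ has $2^{o(n^{k+1})}$ orbits of $n$-tuples.
\item $\log f_\cC(n)=o(n^{k+1})$.
\end{enumerate}
If $m:=\ar(\cC)\geq 2$, then $\log f_\cC(n)=\Theta(n^m)$, and $\cC$ is the CSP of a first-order reduct of a finitely bounded homogeneous Ramsey structure with at most $m$-ary relations.
\end{theorem}

\begin{corollary}
A CSP in GMSNP is in ASNP if and only if it has a template with $2^{o(n^3)}$ orbits of $n$-tuples.
\end{corollary}

\begin{example}
The case $k=1$ explains why $\Csp(\Q;<)$ is not in GMSNP~\cite{BKS}. The template has at most $n^n$ orbits of $n$-tuples, so otherwise the problem would have a template that is definable from finitely many unary predicates. There, two elements that satisfy the same predicates can be exchanged by an automorphism. The image of a large transitive tournament would therefore contain a directed cycle.
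\end{example}

Without colours the arity has an explicit description. It is the counterpart for CSP templates of~\cite[Theorem~5.2]{HHN}. A \emph{minimal separator} of $\bF$ is a set $S\subseteq F$ such that, after $S$ is removed from the Gaifman graph, at least two components have neighbourhood exactly $S$.

\begin{proposition}\label{prop:fo}
Let $\cF$ be a finite set of finite connected cores with at most binary relations, with no homomorphism between distinct members. Suppose that the largest minimal separator of a member has size $k\geq 2$. Then the class $\cC$ of finite structures to which no member of $\cF$ maps has arity $k$.
\end{proposition}
\begin{proof}
By~\cite[Theorem~3.1]{HN}, some template for $\cC$ is a reduct of a homogeneous structure with finitely many relations of arity at most $k$. So $\ar(\cC)\leq k$ by Theorem~\ref{thm:main}.

Let $S=\{x_1,\dots,x_k\}$ be a minimal separator of $\bF\in\cF$, witnessed by components $C_1,C_2$. For $H\subseteq[s]^k$ build $\bA_H$ from the set $[k]\times[s]$ as follows. For each $z\in H$ attach a new copy of $\bF|(C_1\cup S)$, and for each $z\notin H$ a new copy of $\bF|(F\setminus C_1)$, always identifying $x_i$ with $(i,z_i)$. There is a natural homomorphism $\pi\colon\bA_H\to\bF$.

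Suppose that $h$ maps a member of $\cF$ to $\bA_H$. Then this member is $\bF$, and $\pi h$ is an automorphism, which we may take to be the identity. Now $h(C_1)$ lies in a single attached copy, and every $x_i$ has a neighbour in $C_1$. So there is $z\in H$ with $h(x_i)=(i,z_i)$ for all $i$. The same argument for $C_2$ gives $z\notin H$. Hence $\bA_H\in\cC$. For $H\neq H'$ the structure $\bA_H\cup\bA_{H'}$ contains $\bF$. Thus $f_\cC(ks)\geq 2^{s^k}$, and $\ar(\cC)\geq k$ by Lemma~\ref{lem:fool}. \qed
\end{proof}

\begin{example}\label{ex:wheel}
Join every vertex of a $5$-cycle to every vertex of a clique of size $k-2$. This graph is a core, and its minimal separators consist of the clique and two non-adjacent vertices of the cycle. So every arity $k\geq 2$ occurs for a connected MMSNP sentence with one binary input symbol and no existential relations. For $k=3$ the graph is the wheel with five spokes, and the problem is not in ASNP.
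\end{example}

\begin{example}\label{ex:local}
Consider the sentence which asks for a binary relation $R$ such that
\begin{align*}
E(x,y)\wedge E(x,z)\wedge E(y,z)&\Rightarrow R(x,y)\vee R(x,z),\\
E(x,y)\wedge E(x,z)\wedge E(y,z)\wedge R(x,y)\wedge R(x,z)&\Rightarrow\bot.
\end{align*}
An undirected graph satisfies it if and only if all neighbourhoods are bipartite, that is, no odd wheel maps to it. The wheel with five spokes is still a minimal obstruction. Nevertheless the problem is in ASNP, because the models of the two clauses are closed under free amalgamation. Note that the colours $R(x,\cdot)$ can be exchanged at each vertex $x$ independently.
\end{example}

\section{From Sentences to Ramsey Classes}\label{sect:ramsey}
Until the end of Section~\ref{sect:minimal} we fix a connected GMSNP $\tau$-sentence $\Phi$ with existential symbols $\rho$, and put $\cC:=\sem\Phi$. This section adapts known constructions.

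\subsection{Pieces}
We use a version of the pieces of~\cite{HN} that yields a non-recursive Horn theory. As in~\cite{BKS}, we take a new symbol $\bar R$ for the complement of each $R\in\rho$. The \emph{pattern} of a clause is the set consisting of its body atoms and of $\bar R(\bar y)$ for each head atom $R(\bar y)$. Fix $r\geq 3$ that bounds the arities in $\tau\cup\rho$ and the number of variables in a clause.

Let $G$ be a set of atoms and $U$ a set of variables. The \emph{$U$-components} of $G$ are the classes of the least equivalence relation on $G$ that relates any two atoms with a common variable outside $U$. A \emph{piece} of a pattern $F$ is a pair $(G,U)$ with $\emptyset\neq G\subseteq F$ and $U\subseteq\var(G)$ such that $G$ has only one $U$-component. We allow $U=\emptyset$ only for $G=F$. The \emph{rank} of the piece is $|\var(G)\setminus U|$. The formula $[G,U]$ is
\begin{itemize}
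\item the unique atom of $G$, if the rank is $0$;
\item $\bot$, if $U=\emptyset$;
\item $P_{G,U}(\bar u)$ otherwise, where $\bar u$ enumerates $U$ and $P_{G,U}$ is a new symbol.
\end{itemize}
Let $\sigma$ consist of $\tau$, $\rho$, the symbols $\bar R$, and the symbols $P_{G,U}$. The latter inherit the rank of their piece, and all other symbols have rank $0$. For every piece $(G,U)$ and every $U'$ with $U\subsetneq U'\subseteq\var(G)$ we introduce the \emph{rule}
\begin{equation}\label{eq:rule}
\bigwedge_{G'\text{ a $U'$-component of }G}[G',U'\cap\var(G')]\ \Rightarrow\ [G,U].
\end{equation}
The pairs in the body are pieces of smaller rank than $(G,U)$. So there is a constant $d$ such that whenever an atom or $\bot$ can be derived from a set of atoms, it can be derived from at most $d$ of them.

Let $\cK$ be the class of finite $\sigma$-structures that satisfy all rules. It contains the one-element structure without atoms. The \emph{shadow} $\sh(\bX)$ of a $\sigma$-structure $\bX$ is the $\tau$-structure on $X$ that contains those $\tau$-atoms $S(\bar a)$ of $\bX$ with the following property: for all $R\in\rho$ and all tuples $\bar b$ of entries of $\bar a$, the structure $\bX$ contains $R(\bar b)$ or $\bar R(\bar b)$. Shadows commute with induced substructures. The next three lemmas are proved in Appendix~\ref{app:pieces}.

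\begin{lemma}\label{lem:shadow}
A finite $\tau$-structure $\bA$ satisfies $\Phi$ if and only if $\bA\subseteq\sh(\bX)$ for some $\bX\in\cK$ with domain $A$.
\end{lemma}

\begin{lemma}\label{lem:free}
Let $\bX_1,\bX_2\in\cK$ agree on $T:=X_1\cap X_2$, and let $\bX_1*\bX_2$ consist of all atoms derivable from $\bX_1\cup\bX_2$. Then $\bX_1*\bX_2\in\cK$, and for $T\subseteq V_i\subseteq X_i$ we have
$$(\bX_1*\bX_2)|(V_1\cup V_2)=(\bX_1|V_1)*(\bX_2|V_2).$$
In particular, $\bX_1$ and $\bX_2$ are induced substructures of $\bX_1*\bX_2$.
\end{lemma}

\begin{lemma}\label{lem:ramsey}
The class $\cK^<$ of all linearly ordered members of $\cK$ is a Ramsey class.
\end{lemma}

\subsection{Recolourings}
From now on, domains of $\sigma$-structures are linearly ordered, and embeddings preserve the order. We write $\cK(V)$ for the finite set of members of $\cK$ with domain $V$, and identify it with $\cK([n])$ if $|V|=n$.

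\begin{definition}
A \emph{local map} for $\cK$ on a linear order $I$ is a family $\varphi$ of maps $\varphi_V\colon\cK(V)\to\cK(V)$, one for each finite $V\subseteq I$, such that
$$\varphi_V(\bX)|V'=\varphi_{V'}(\bX|V')\quad\text{and}\quad\sh(\bX)\subseteq\sh(\varphi_V(\bX))$$
for all $\bX\in\cK(V)$ and $V'\subseteq V$. A \emph{recolouring} is a local map on $\Q$ for which $\varphi_V$ depends only on $|V|$.
\end{definition}

Local maps for hereditary subclasses of $\cK^<$ are defined in the same way. They can be composed, and they can be pulled back along an order embedding $h$; we write $\varphi^h$ for the result. A local map is determined by its components on sets of size at most $r$. So the recolourings form a finite monoid, which acts on $\cK^<$.

Let $g$ be an idempotent recolouring, and let $\cL\subseteq\cK^<$ be its image. This is also its class of fixed points. We call $\cL$ \emph{$k$-ary} if two members of $\cL(V)$ are equal whenever they agree on all subsets of size at most $k$. Clearly $\cL$ is $r$-ary. We record three properties (compare~\cite[Lemmas~6 and~10]{MP}).
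\begin{description}
\item[(L1)] If $\bA\in\cC$, then for \emph{every} linear order on $A$ there is $\bX\in\cL(A)$ with $\bA\subseteq\sh(\bX)$. To see this, apply $g$ to the structure from Lemma~\ref{lem:shadow}.
\item[(L2)] If $\bX_1,\bX_2\in\cL$ agree on $X_1\cap X_2$, then $g(\bX_1*\bX_2)$ is a strong amalgam in $\cL$, for every linear order that extends the two given ones. In particular, a member of $\cL$ can be extended by a new point in any position.
\item[(L3)] $\cL$ is a Ramsey class. If $\bZ\in\cK^<$ is a Ramsey witness for two members of $\cL$, then so is $g(\bZ)$, because $g$ fixes their copies in $\bZ$.
\end{description}
Let $\bU$ be the Fra\"iss\'e limit of $\cL$. By (L2) we may assume that its ordered domain is $(\Q;<)$. By Lemma~\ref{lem:shadow} and (L1), $\sh(\bU)$ is a template for $\cC$.

\begin{lemma}\label{lem:upper}
If $\cL$ is $k$-ary, then $\ar(\cC)\leq k$. For $k\geq 2$ this is witnessed by a Ramsey structure.
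\end{lemma}
\begin{proof}
We may assume that $k\leq r$. First let $k\geq 2$. Let $\bB$ be the expansion of $(\Q;<)$ that has, for each $j\leq k$ and each member of $\cL([j])$, the relation of all increasing tuples that induce this member in $\bU$. Then $\bB$ and $\bU$ have the same finite partial isomorphisms. So $\bB$ is homogeneous and Ramsey, and $\sh(\bU)$ is a first-order reduct of it.

Consider a finite structure all of whose substructures of size at most $r$ embed into $\bB$. It is linearly ordered, and each of these substructures comes from a unique member of $\cL$. By uniqueness, these members agree where they overlap. Their union satisfies the rules and is fixed by $g$, so it embeds into $\bU$. Hence the given structure embeds into $\bB$, and $\bB$ is finitely bounded.

Now let $k=1$, and call the members of $D:=\cL([1])$ colours. By (L2), each assignment of colours to a finite linear order comes from exactly one member of $\cL$. Define a $\tau$-structure $\bB$ on $D\times\mathbb N$, where $(c,i)$ has colour $c$. An atom holds in $\bB$ if, for every linear order on its entries, it holds in the shadow of the corresponding member of $\cL$. Then $\bB$ is a first-order reduct of the finitely bounded homogeneous structure with the unary relations $\{c\}\times\mathbb N$. Its finite substructures satisfy $\Phi$ by Lemma~\ref{lem:shadow}. Conversely, let $\bA\subseteq\sh(\bX)$ with $\bX\in\cK$. Then $\bA\subseteq\sh(g(\bX))$ for every order on $A$. So any injection that sends each $a$ to an element of colour $g(\bX|\{a\})$ is a homomorphism to $\bB$. \qed
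\end{proof}

\section{Minimal Recolourings}\label{sect:minimal}
Choose a recolouring $g$ for which $|g(\cK([r]))|$ is as small as possible. Passing to a power, we may assume that $g$ is idempotent. Let $\cL$ and $\bU$ be as above, and let $m\geq 1$ be least such that $\cL$ is $m$-ary. We will show that $\ar(\cC)=m$.

\subsection{Many Structures}
\begin{lemma}\label{lem:many}
If $m\geq 2$, then $|\cL([n])|\geq 2^{\lfloor n/m\rfloor^m}$.
\end{lemma}
\begin{proof}
There are distinct $\bX,\bX'\in\cL([m])$ that agree on all proper subsets of $[m]$. Since the rules are Horn, the structure $\bX\cap\bX'$ of their common atoms is in $\cK$. We may assume that $g(\bX\cap\bX')\neq\bX=g(\bX)$.

Add the remaining atoms of $\bX$ to $\bX\cap\bX'$ one at a time, in order of non-increasing rank. Every intermediate structure is in $\cK$. Indeed, if it contains the body of a rule instance, then the head is an atom of $\bX$. If the head is not in $\bX'$, then the body contains an added atom, and the head has been added earlier because its rank is higher. We thus find $\bX_0,\bX_1\in\cK([m])$ with $g(\bX_0)\neq g(\bX_1)$ such that $\bX_1$ arises from $\bX_0$ by adding a single atom $\alpha$. All $m$ elements occur in $\alpha$.

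Order $[m]\times[s]$ lexicographically and let $\pi$ be the projection to $[m]$. Each $z\in[s]^m$ gives a transversal $V_z:=\{(i,z_i)\mid i\in[m]\}$. For $H\subseteq[s]^m$ let $\bZ_H$ contain all atoms that $\pi$ maps to atoms of $\bX_0$ and, for each $z\in H$, the atom on $V_z$ that $\pi$ maps to $\alpha$.

We claim that $\bZ_H\in\cK$. A rule instance with body in $\bZ_H$ projects to one with body in $\bX_1$, whose head is therefore in $\bX_1$. This head is not $\alpha$: otherwise the projected body, which has lower rank, would lie in $\bX_0$, and then so would $\alpha$. Hence the projected head is in $\bX_0$, and the original head is in $\bZ_H$.

Now $\bZ_H|V_z$ is a copy of $\bX_1$ if $z\in H$, and of $\bX_0$ otherwise. So the $2^{s^m}$ structures $g(\bZ_H)$ are distinct. Take $s=\lfloor n/m\rfloor$ and extend them to $n$ points by (L2). \qed
\end{proof}

\subsection{Few Symmetries}
Let $\Gamma$ be the monoid of all local maps for $\cL$ on $\Q$. Unlike recolourings, they may treat different points differently, as the exchanges in Example~\ref{ex:local} do.

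\begin{lemma}\label{lem:group}
$\Gamma$ is a group.
\end{lemma}
\begin{proof}
Let $\varphi\in\Gamma$, and suppose that $\varphi_V$ is not bijective for some $V$ of size $r$. Given $N$, choose for each $r$-subset of $[N]$ an order embedding $h\colon[N]\to\Q$ that maps it onto $V$, and compose all the maps $\varphi^h$. A composition of self-maps of a finite set is bijective only if every factor is. So we obtain a local map on $[N]$ that is not bijective on any $r$-subset. By compactness there is such a local map $\psi$ on $\mathbb N$. By Ramsey's theorem there is an infinite set on which $\psi_W$ depends only on $|W|$ for $|W|\leq r$, and hence for all $W$. Composing this restriction of $\psi$ with $g$ gives a recolouring with a smaller image on $\cK([r])$, a contradiction.

So $\varphi_V$ is bijective for $|V|=r$. It follows that $\varphi_V$ is injective for larger $V$, and by (L2) surjective for smaller $V$. Thus every $\varphi_V$ is a permutation. A permutation of a finite set that can only enlarge shadows preserves them. Hence the inverses form a local map. \qed
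\end{proof}

For finite $T\subseteq\Q$ let $\Gamma_T$ consist of those $\varphi\in\Gamma$ for which $\varphi_V$ is the identity whenever $T\not\subseteq V$. This is a normal subgroup, and $\Gamma_\emptyset=\Gamma$.

\begin{lemma}\label{lem:few}
If $|Y|=n$, then $\Gamma$ induces at most $2^{O(n^{m-1})}$ permutations of $\cL(Y)$.
\end{lemma}
\begin{proof}
Let $n\geq m$. Let $a_j$ be the maximum of $|\{\varphi_Y\mid\varphi\in\Gamma_T\}|$ over all $T\subseteq Y\subseteq\Q$ with $|T|=j$ and $|Y|=n$.

\medskip
{\bf Claim 1.} $a_m=1$.

Let $|T|=m$ and $\varphi\in\Gamma_T$, and suppose that $\varphi_T(\bW)\neq\bW$. Put $\psi_V(\bX):=\varphi_V(\bX)$ if $T\subseteq V$ and $\bX|T=\bW$, and $\psi_V(\bX):=\bX$ otherwise. Then $\psi$ is a local map, since $\varphi$ changes nothing on sets that do not contain $T$. But $\psi_T$ identifies $\bW$ and $\varphi_T(\bW)$, contrary to Lemma~\ref{lem:group}. So $\varphi$ is the identity on all sets of size at most $m$. As $\cL$ is $m$-ary, it is the identity everywhere.

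\medskip
{\bf Claim 2.} There is a constant $c$, independent of $n$, with $a_j\leq c\,a_{j+1}^{\,n}$ for $j<m$.

Let $|T|=j$ and $\varphi\in\Gamma_T$. By the product Ramsey theorem, applied to the $j+1$ intervals of $\Q\setminus T$, there is an order embedding $h_0\colon Y\to\Q$ that fixes $T$ and has the following property: for $V\subseteq Y$ of size at most $m$, the map $(\varphi^{h_0})_V$ depends only on the order type of $V$ over $T$. The number of maps $(\varphi^{h_0})_Y$ that can arise in this way is bounded by a constant $c$.

We can pass from $h_0$ to the inclusion of $Y$ through order embeddings that fix $T$, changing one value at a time. First raise the values that are too small, from right to left, and then lower those that are too large, from left to right. Let $h,h'$ be consecutive embeddings, differing at $v\in Y\setminus T$. They extend to order embeddings $H,H'\colon\Q\to\Q$ that differ only at $v$; these need not be surjective. Then $\varphi^{H'}(\varphi^H)^{-1}$ is the identity on every set that misses $v$ or does not contain $T$. So it belongs to $\Gamma_{T\cup\{v\}}$.

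Therefore $\varphi_Y=\delta_Y\circ(\varphi^{h_0})_Y$ for some $\delta$ in the product of the normal subgroups $\Gamma_{T\cup\{v\}}$ with $v\in Y\setminus T$. There are at most $a_{j+1}^{\,n}$ possibilities for $\delta_Y$, which proves the claim.

\medskip
Together the claims give $\log a_0\leq(1+n+\dots+n^{m-1})\log c$. \qed
\end{proof}

\subsection{Uniqueness of Colourings}
A \emph{colouring} is a $\sigma$-structure $\bC$ on $(\Q;<)$ such that all its finite substructures are in $\cL$ and $\sh(\bU)\subseteq\sh(\bC)$. For finite $T\subseteq\Q$ let $\Col_T$ be the set of colourings that agree with $\bU$ on every finite set that does not contain $T$. Thus $\Col_\emptyset$ is the set of all colourings. The set $\Col_T$ is compact in the product topology. It is invariant under $\Gamma_T$ and under the pointwise stabiliser $\Aut(\bU/T)$.

We use the following fact. The automorphism group of the Fra\"iss\'e limit of a Ramsey class of ordered structures is extremely amenable, that is, each of its continuous actions on a non-empty compact Hausdorff space has a fixed point~\cite{KPT}. The same holds for the pointwise stabiliser of any finite set~\cite{BPT}.

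\begin{theorem}\label{thm:unique}
Let $g$ be minimal and idempotent, as above. Let $T\subseteq Y\subseteq\Q$ be finite and let $\bC\in\Col_T$. Then $\bC|Y=\varphi_Y(\bU|Y)$ for some $\varphi\in\Gamma_T$.
\end{theorem}
\begin{proof}
We use downward induction on $|T|$. If $|T|>r$, then no atom involves all of $T$, and so $\bC=\bU$. Now fix $T$ and assume the statement for larger sets.

Call a finite set $Y\supseteq T$ \emph{good} for $\bC\in\Col_T$ if the conclusion holds for $Y$ and $\bC$. For finite $Y,Y'\supseteq T$, say that $Y'$ \emph{controls} $Y$ if $Y$ is good for every $\bC\in\Col_T$ for which $Y'$ is good. This relation is reflexive, transitive, and invariant under $\Aut(\bU/T)$. We first find a controlling set that is independent from $Y$ over $T$.

\medskip
{\bf Claim 1.} If $v\in Y\setminus T$, then $Y$ is controlled by a set that does not contain $v$.

Suppose not, and let $Y\setminus\{v\}\subseteq Y_1\subseteq Y_2\subseteq\cdots$ be finite sets with union $\Q\setminus\{v\}$. For each $i$ there is $\bC_i\in\Col_T$ for which $Y_i$ is good and $Y$ is not. Applying an element of $\Gamma_T$, we may assume that $\bC_i|Y_i=\bU|Y_i$. An accumulation point of the $\bC_i$ lies in $\Col_{T\cup\{v\}}$, and $Y$ is not good for it. Since $\Gamma_{T\cup\{v\}}\subseteq\Gamma_T$, this contradicts the inductive assumption.

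\medskip
{\bf Claim 2.} Every $Y$ is controlled by a set $Y'$ with $Y\cap Y'=T$.

Choose a controlling set $Y'$ with $Y\cap Y'$ minimal, and suppose that $v\in(Y\cap Y')\setminus T$. By Claim~1, some $Y''$ without $v$ controls $Y'$. By strong amalgamation we can move $Y''$ by an automorphism that fixes $Y'$ pointwise, so that $Y''\setminus Y'$ misses $Y$. Then $Y''$ controls $Y$ and has a smaller intersection with it, a contradiction.

\medskip
{\bf Claim 3.} Every $Y$ is controlled by a set $Y'$ with $Y\cap Y'=T$ and
$$\bU|(Y\cup Y')=g\big((\bU|Y)*(\bU|Y')\big).$$

Let $N:=d+1$. By Claim~2 and strong amalgamation there are sets $Y=Y_0,Y_1,\dots,Y_N$, any two of which intersect in $T$, such that $Y_i$ controls $Y_{i-1}$. Put $\bZ_i:=\bU|(Y_{i-1}\cup Y_i)$ and
$$\bX:=(\cdots(\bZ_1*\bZ_2)*\cdots)*\bZ_N,$$
with the order inherited from $\Q$. By Lemma~\ref{lem:free}, $\bX$ is in $\cK$ and has each $\bZ_i$ as an induced substructure.

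Let $\alpha$ be an atom of $\bX$ with entries in $Y_0\cup Y_N$. It can be derived from at most $d$ atoms of $\bigcup_i\bZ_i$, and hence from $\bigcup_{i\neq j}\bZ_i$ for some $j$. So it is an atom of
$$\big(\bX|(Y_0\cup\dots\cup Y_{j-1})\big)*\big(\bX|(Y_j\cup\dots\cup Y_N)\big).$$
These two structures meet in $T$. By Lemma~\ref{lem:free}, $\alpha$ is an atom of $(\bX|Y_0)*(\bX|Y_N)$. As $\bX$ satisfies the rules, we conclude that $\bX|(Y_0\cup Y_N)=(\bX|Y_0)*(\bX|Y_N)$.

The structure $g(\bX)\in\cL$ still has each $\bZ_i$ as an induced substructure. Let $e$ embed it into $\bU$, fixing $Y_0$ pointwise. On each $Y_{i-1}\cup Y_i$, the map $e$ agrees with an element of $\Aut(\bU/T)$. So $e(Y_i)$ controls $e(Y_{i-1})$, and $Y':=e(Y_N)$ is as claimed.

\medskip
Now let $Y$ and $\bC\in\Col_T$ be given. The closure of the $\Aut(\bU/Y)$-orbit of $\bC$ is a compact subset of $\Col_T$, and all its members agree with $\bC$ on $Y$. By (L3) it contains a fixed point. So we may assume that $\bC$ is invariant under $\Aut(\bU/Y)$. We read off an element of $\Gamma_T$ from $\bC$.

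Insert into $\Q$ a new point $y^-$ immediately before each $y\in Y\setminus T$. Let $\bW$ be the copy of $\bU|Y$ on $T$ and the new points. Let $V\subseteq\Q$ be finite and $\bZ\in\cL(V)$. If $T\not\subseteq V$ or $\bZ|T\neq\bU|T$, put $\varphi_V(\bZ):=\bZ$. Otherwise, choose an embedding $e$ of $g(\bW*\bZ)$ into $\bU$ that fixes $T$ and maps each $y^-$ to $y$. Let $\varphi_V(\bZ)$ be the pull-back of $\bC$ to $V$ along $e$. This does not depend on $e$, because $\bU$ is homogeneous and $\bC$ is invariant.

We check that $\varphi\in\Gamma_T$; only the second case needs an argument. There $e$ embeds $\bZ$ into $\bU$. Since $\bC$ is a colouring, $\sh(\bZ)\subseteq\sh(\varphi_V(\bZ))$. Let $V'\subseteq V$.
\begin{itemize}
\item If $T\subseteq V'$, then by Lemma~\ref{lem:free} a restriction of $e$ embeds $g(\bW*(\bZ|V'))$ into $\bU$. So $\varphi_V(\bZ)|V'=\varphi_{V'}(\bZ|V')$.
\item If $T\not\subseteq V'$, then $\bC$ agrees with $\bU$ on $e(V')$. So $\varphi_V(\bZ)|V'=\bZ|V'=\varphi_{V'}(\bZ|V')$.
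\end{itemize}
Finally, let $Y'$ be as in Claim~3. For $\bZ=\bU|Y'$ we may take $e$ to be the identity on $Y'$. Hence $\bC|Y'=\varphi_{Y'}(\bU|Y')$. So $Y'$ is good for $\bC$, and therefore so is $Y$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sect:proof}
The group $\Gamma$ is invariant under pull-backs along automorphisms of $(\Q;<)$. So its orbits on $\cL(Y)$ give the same partition of $\cL([n])$ for all $Y$ of size $n$. We show that $f_\cC(n)$ is at least the number of these orbits.

Let $\bW\in\cL([n])$, and view it as a substructure of $\bU$. By Theorem~\ref{thm:unique} for $T=\emptyset$, every colouring induces on $W$ a structure in the orbit of $\bW$. By compactness, $\bW$ has a finite extension $\bW^+\in\cL$ with the same property: if $\bX\in\cL(W^+)$ and $\sh(\bW^+)\subseteq\sh(\bX)$, then $\bX|W$ lies in the orbit of $\bW$.

Choose one $\bW$ from each orbit, and rename elements so that the sets $W^+$ pairwise intersect in $[n]$. All the structures $\sh(\bW^+)$ are in $\cC$. Suppose that $\sh(\bW_1^+)\cup\sh(\bW_2^+)\in\cC$. Take a linear order that extends those of $W_1^+$ and $W_2^+$, and let $\bX$ be given by (L1). Then $\bX|[n]$ lies in the orbits of both $\bW_1$ and $\bW_2$, so $\bW_1=\bW_2$. We have found a fooling family. If $m\geq 2$, then Lemmas~\ref{lem:many} and~\ref{lem:few} give
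\begin{equation}\label{eq:lower}
\log_2 f_\cC(n)\geq\lfloor n/m\rfloor^m-O(n^{m-1}).
\end{equation}

A first-order reduct of a homogeneous structure with at most $k$-ary relations has at most $n^n2^{O(n^k)}$ orbits of $n$-tuples. So item~1 of the theorem implies item~2. By Lemma~\ref{lem:fool}, item~2 implies item~3. Item~3 implies $m\leq k$ by~\eqref{eq:lower}, and then item~1 follows from Lemma~\ref{lem:upper}. In particular $\ar(\cC)=m$. The last statement of the theorem follows from~\eqref{eq:lower}, the orbit count above, and Lemmas~\ref{lem:fool} and~\ref{lem:upper}. \qed

\section{Application: Deciding Expressibility in ASNP}\label{sect:decide}
Whether a sentence \emph{is} an ASNP sentence is decidable by~\cite{BKS}. For connected GMSNP we can now also decide whether it is \emph{equivalent} to one. The signature is part of the input, with arities written in unary.

\begin{theorem}\label{thm:decide}
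Given a connected GMSNP sentence $\Phi$ and $k\geq 1$, one can decide in 2NEXPTIME whether $\ar(\sem\Phi)\leq k$. In particular, the arity is computable. For every fixed $k\geq 2$ the problem is 2NEXPTIME-complete.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper} and Section~\ref{sect:proof}, the arity is at most $k$ if and only if some idempotent recolouring has a $k$-ary image. The number $r$ is linear in the size of the input, and there are exponentially many symbols and rules. So there are only doubly exponentially many $\sigma$-structures on $[r]$.

Guess self-maps of $\cK([j])$ for $j\leq r$. Check that they commute with restrictions, can only enlarge shadows, and are idempotent. Check also that the structures in their images are determined by their substructures of size at most $k$. Atoms and rule instances involve at most $r$ elements. Hence the guesses that pass these checks are exactly the restrictions of idempotent recolourings with $k$-ary image. Hardness is proved in Appendix~\ref{app:hard}. \qed
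\end{proof}

\begin{corollary}
Deciding whether a connected GMSNP sentence is equivalent, over finite structures, to an ASNP sentence is 2NEXPTIME-complete.
\end{corollary}

\section{Conclusion and Open Problems}
The CSPs in GMSNP form a strict hierarchy by arity, already over one binary input relation, and ASNP contains exactly its first two levels. The level of a problem is computable, and from the second level on it is the exponent of the optimal orbit growth. We leave the following questions open.
\begin{enumerate}
\item Does expressibility in ASNP remain 2NEXPTIME-hard for MMSNP, or over a fixed input signature?
\item Over a binary signature, is every CSP in GMSNP of arity $k\geq 2$ defined by a GMSNP sentence whose patterns have minimal separators of size at most $k$? Our templates use a linear order.
\item Can the arity be computed for the CSPs of all first-order reducts of finitely bounded homogeneous Ramsey structures? Lemma~\ref{lem:many} and Theorem~\ref{thm:unique} both use that the rules are not recursive.
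\item Is it decidable whether a given ASNP sentence is equivalent to a GMSNP sentence?
\end{enumerate}

\appendix

\section{Proofs Concerning Pieces}\label{app:pieces}
\subsubsection*{Proof of Lemma~\ref{lem:shadow}.}
Suppose that $\bA\models\Phi$, and take an expansion that satisfies the clauses. Interpret $\bar R$ as the complement of $R$; then no pattern is satisfiable. Interpret $P_{G,U}$ by the conjunction of $G$, with the variables outside $U$ existentially quantified. The resulting structure satisfies the rules, and its shadow is $\bA$.

Conversely, let $\bA\subseteq\sh(\bX)$ with $\bX\in\cK$. Call a tuple guarded if its entries occur together in an atom of $\bA$. Interpret each $R\in\rho$ by the guarded tuples in $R^{\bX}$. Suppose that an assignment violates a clause with pattern $F$. The body atoms are guarded and hold in $\bX$. So each head atom $R(\bar b)$ is guarded, and hence fails in $\bX$. By the definition of the shadow, $\bar R(\bar b)$ holds in $\bX$. Thus the assignment satisfies $F$ in $\bX$. This violates the rule for $(F,\emptyset)$ with $U'=\var(F)$. \qed

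\subsubsection*{Proof of Lemma~\ref{lem:free}.}
Consider the instances of rules~\eqref{eq:rule} with $U\neq\emptyset$ that have their body in $\bX_1\cup\bX_2$ and map $U'\setminus U$ into $T$. Let $\bX$ be obtained from $\bX_1\cup\bX_2$ by adding their heads.

We first show that \emph{every} instance $a\colon U'\to X_1\cup X_2$ of a rule~\eqref{eq:rule} with body in $\bX_1\cup\bX_2$ has $U\neq\emptyset$ and has its head in $\bX$. Put $U^*:=U\cup a^{-1}(T)$. A $U^*$-component $G^*$ of $G$ is a union of $U'$-components, linked by variables that $a$ maps outside $T$. An element outside $T$ belongs to only one of $X_1,X_2$. So the body atoms that come from $G^*$ all lie in the same $\bX_i$. As $\bX_i$ satisfies the rules, $[G^*,U^*\cap\var(G^*)]$ holds in $\bX_i$ under $a$. In particular $U^*\neq\emptyset$.

If $U=\emptyset$, then all these atoms have their entries in $T$, so they hold in $\bX_1$. Then $\bX_1$ violates the rule for $(G,\emptyset)$ and $U^*$, which is impossible. So $U\neq\emptyset$. If $U^*=U$, the head lies in some $\bX_i$. Otherwise it has been added to $\bX$ by the rule for $(G,U)$ and $U^*$.

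Now take a rule instance with body in $\bX$. Replace each added atom in the body by the body of an instance that produced it. The new variables belong to distinct components, so the assignments are compatible. The result is an instance of a rule with the same head, a possibly larger set $U'$, and body in $\bX_1\cup\bX_2$. Hence its head is in $\bX$. This shows that $\bX\in\cK$ and $\bX=\bX_1*\bX_2$. The formula for restrictions follows, because the instance that produces an added atom involves only the entries of that atom and elements of $T$. For the last statement take $V_1=X_1$ and $V_2=T$, and vice versa. \qed

\subsubsection*{Proof of Lemma~\ref{lem:ramsey}.}
A structure is \emph{irreducible} if any two of its elements occur in a common atom. A \emph{completion} of $\bA$ is an irreducible structure $\bB$ with a homomorphism $\bA\to\bB$ that is an embedding on every irreducible substructure. The class $\mathcal R$ of all finite linearly ordered $\sigma$-structures is Ramsey by the Ne\v{s}et\v{r}il--R\"odl theorem. We use the following case of~\cite[Theorem~2.1]{HNRamsey}. Let $\mathcal S\subseteq\mathcal R$ be hereditary with strong amalgamation. Suppose that there is $n$ such that a finite structure has a completion in $\mathcal S$ whenever it has one in $\mathcal R$ and all its substructures of size at most $n$ have one in $\mathcal S$. Then $\mathcal S$ is Ramsey.

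The class $\cK^<$ has strong amalgamation by Lemma~\ref{lem:free}. Put $n:=rd$, and let $\bA$ satisfy the two assumptions on completions. Its relation $<$ is acyclic, and it is linear on each irreducible substructure. Extend it to a linear order and add all derivable atoms.

Suppose that $\bot$ is derived, or a new atom whose entries lie in an irreducible substructure. Then this already happens in a substructure of size at most $n$. The homomorphism to its completion in $\cK^<$ preserves the derivation, which excludes $\bot$. It is also an embedding on the entries of the new atom, since they are linearly ordered by $<$. So the atom was not new. Hence we have constructed a completion of $\bA$ in $\cK^<$. \qed

\section{Proof of Hardness}\label{app:hard}
Fix $k\geq 2$. Like Bourhis and Lutz~\cite{BL} for containment, we reduce from a tiling problem. The input consists of a set of tiles, horizontal and vertical compatibility relations, a tile $t_0$, and $n\geq 1$ in unary. The question is whether the square of side length $2^{2^{n-1}}$ has a tiling with $t_0$ at the origin. This is 2NEXPTIME-complete by the standard encoding of computations as tilings~\cite{BGG}.

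Interleaving the binary expansions of the two coordinates identifies the positions of the square with the binary words of length $2^n$. We index the letters by \emph{addresses} $i\in\{0,1\}^n$, in lexicographic order. Fix three deterministic finite automata, with disjoint sets of states, that read two such words $w,w'$ in parallel. They accept, respectively, if $w'$ is the right neighbour of $w$, if $w'$ is the upper neighbour of $w$, and if both are the origin.

For a pair $p=(p_0,p_1)$ and an address $i$ put $p[i]:=(p_0,p_1,p_{i_1},\dots,p_{i_n})$. The input symbols are $B_0,B_1$ of arity $n+2$, a guard $G$ of arity $2n+4$, a ternary symbol $C$, and $R,S$ of arity $k+2$. The atom $B_b(p[i])$ is meant to say that the word of $p$ has the letter $b$ at address $i$. All other symbols below are existentially quantified. The sentence $\Phi$ has three groups of clauses.

\paragraph{Consistency.} Let $\bar x=(p_0,p_1,y_1,\dots,y_n)$. We take
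\begin{itemize}
\item $B_b(p_0,p_0,y_1,\dots,y_n)\Rightarrow\bot$ for $b\in\{0,1\}$;
\item $B_0(\bar x)\Rightarrow E_j(\bar x)$ with $y_j$ replaced by $p_b$, for $j\in[n]$ and $b\in\{0,1\}$;
\item $B_0(\bar x)\wedge B_1(\bar x)\wedge E_1(\bar x)\wedge\dots\wedge E_n(\bar x)\Rightarrow\bot$.
\end{itemize}
The sentence $\Phi_0$ with only these clauses says that the first two entries of a $B_b$-atom are distinct, and that no tuple $p[i]$ lies in both $B_0$ and $B_1$.

The class $\sem{\Phi_0}$ has arity at most two. To see this, take the Fra\"iss\'e limit of all finite structures with binary relations $D_i$ for $i\in\{0,1\}^n$. Let $B_b(\bar x)$ hold if $p_0\neq p_1$ and, for every $i$ with $\bar x=p[i]$, we have $D_i(p)$ exactly when $b=1$. Let the other input relations be full. This structure satisfies the stated condition. Every finite model of $\Phi_0$ maps to it, as one sees by defining $D_i(p)$ as $B_1(p[i])$.

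\paragraph{Automata.} For every state $s$ there is a symbol $Q_s$. For each automaton, with initial state $s_0$ and transition function $\delta$, and for all letters $b,b'$, states $s$, and $j\in[n]$, we take
\begin{align*}
G(p[\bar 0],q[\bar 0])\wedge B_b(p[\bar 0])\wedge B_{b'}(q[\bar 0])&\Rightarrow Q_{\delta(s_0,b,b')}(p[\bar 0],q[\bar 0]),\\
Q_s(\bar x,\bar u)\wedge G(\bar x',\bar u')\wedge B_b(\bar x')\wedge B_{b'}(\bar u')&\Rightarrow Q_{\delta(s,b,b')}(\bar x',\bar u').
\end{align*}
Here $\bar 0$ is the first address,
\begin{align*}
\bar x&=(p_0,p_1,y_1,\dots,y_{j-1},p_0,p_1,\dots,p_1),\\
\bar x'&=(p_0,p_1,y_1,\dots,y_{j-1},p_1,p_0,\dots,p_0),
\end{align*}
and $\bar u,\bar u'$ are formed in the same way from $q$ and $j-1$ further variables. Thus the second clause passes from an address to its successor.

\paragraph{Tiles.} We take
$$R(z,\bar v)\wedge S(z,\bar v)\Rightarrow M(z)\qquad\text{and}\qquad M(z)\wedge C(z,p)\Rightarrow\bigvee_t L_t(p),$$
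where $t$ ranges over the tiles. With $\bar 1$ the last address, we also take
$$Q_s(p[\bar 1],q[\bar 1])\wedge L_t(p)\wedge L_{t'}(q)\Rightarrow\bot$$
for every accepting state $s$ and every pair $(t,t')$ that is excluded for its automaton. For the three automata these are, respectively, the horizontally incompatible pairs, the vertically incompatible pairs, and the pairs with $t\neq t_0$.

\medskip
The sentence $\Phi$ is guarded and connected, and it can be computed in polynomial time.

Suppose that there is a tiling. We claim that $\Phi$ is equivalent to $\Phi_0$. Given a model of $\Phi_0$, let $w_p$ be the word that has the letter $1$ at address $i$ exactly when $B_1(p[i])$ holds. Let $L_t(p)$ hold if $t$ is the tile at position $w_p$. Let $M$ be full, and let the $Q_s$ be the least relations that satisfy the automata clauses. By induction, every tuple in $Q_s$ has the form $(p[i],q[i])$, where $p_0\neq p_1$, $q_0\neq q_1$, and $s$ is the state reached on $(w_p,w_q)$ after address $i$. So all clauses hold. Hence $\ar(\sem\Phi)\leq 2\leq k$.

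Suppose that there is no tiling. Let $\bA$ consist of an element $z$ and of disjoint pairs $p$ of distinct elements, one pair for each position. It has the $B_b$-atoms that spell the word of each pair, all atoms $C(z,p)$, and all $G$-atoms. For $H\subseteq[\ell]^{k+1}$ let $\bA_H$ be obtained by adding the elements of $[\ell]$, the atoms $R(z,\bar v)$ for $\bar v\in H$, and the atoms $S(z,\bar v)$ for $\bar v\in[\ell]^{k+1}\setminus H$.

Then $\bA_H\models\Phi$, with $M$ and all $L_t$ empty. If $H\neq H'$, then in $\bA_H\cup\bA_{H'}$ the clauses force $M(z)$. They then force a tile on every position, and any choice of these tiles is a tiling. So this union does not satisfy $\Phi$. Thus $f_{\sem\Phi}(|A|+\ell)\geq 2^{\ell^{k+1}}$ for all $\ell$, and $\ar(\sem\Phi)>k$ by Theorem~\ref{thm:main}. \qed

\end{document}
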